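\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{Locally optimal confidence sets for the largest tail index and its location under random covariates and censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the tail index of a right-censored response depends on random covariates, two objects describe the worst case: the largest index, and the set of covariates attaining it. We determine, model by model, how accurately they can be inferred. We assume conditionally independent censoring, a bounded log-scale hazard with a known one-sided bound on its deviation from the limit, and a doubling condition, with known constant, relative to a Vapnik--Chervonenkis class of regions. We construct an interval for the largest index which is valid at every sample size. At each model, its length is within a constant factor of that of any valid interval. An analogous result holds for the set of maximizers when the nearly optimal covariates form boundedly many convex pieces of comparable weight. No smoothness is assumed and no logarithmic factor is lost. For Hall-type tails, covariate densities bounded above and below, and a censoring index which is constant on the maximizers, the conditions cover nondegenerate peaks and convex reciprocal index functions in any dimension, even if most extremes are censored. The rates are then polynomial, whereas pooled estimators have a bias of order $1/\log n$ at a peak.
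\end{abstract}

\noindent\textbf{MSC:} Primary 62G32; secondary 62N02, 62G15.\\
\textbf{Keywords:} extreme values, survival analysis, random covariates, excess mass, adaptive confidence sets.

\section{Introduction}

An insurer with many types of policies wants to know how heavy the worst tail in the portfolio is, and which policies carry it. A medical study may ask the same about the patients with the longest survival. In both cases the largest observations are often censored. If $\gamma_F(x)$ denotes the tail index given the covariate value $x$, the quantities of interest are
\[
\gamma_F^U=\sup_x\gamma_F(x),\qquad B=\{x:\gamma_F(x)=\gamma_F^U\}.
\]

Bladt and {\O}hlenschl{\ae}ger \cite{BO} showed that, under uniform regular variation, the covariates of extreme events concentrate on $B$. They proposed to detect $B$ and estimate $\gamma_F^U$ through extreme Kaplan--Meier integrals, extending \cite{BR}. Their central limit theorem for the limiting quantities uses $k=o(\log^b n)$ order statistics with $b<2$, so its accuracy is logarithmic. It also requires the censoring to be independent of the covariates and to affect less than half of the extremes. The slow rate comes from pooling: at a nondegenerate maximum of $\gamma_F$, the mean log-excess over a threshold $t$ misses $\gamma_F^U$ by a term of order $1/\log t$. This leaves open how much the data can reveal about $\gamma_F^U$ and $B$.

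We answer this question under a doubling condition. Consider the uncensored observations which fall where the conditional tail is within $\eps$ of the heaviest Pareto tail. The attainable accuracy is the value $\eps_n(P)$ at which their expected number is of order $\eps^{-2}$. It depends on the individual model $P$, through the shape of $\gamma_F$ near $B$, the second-order behaviour, the covariate law and the censoring. We construct one interval which has finite-sample coverage and length of order $\eps_n(P)$ at every $P$. We prove that no valid interval is shorter by more than a constant factor at any $P$, even if it was designed for that $P$. Under an additional geometric condition we obtain the corresponding results for $B$.

The difficulty is the upper confidence limit. A region with a heavy observed tail shows that $\gamma_F^U$ is large, but it does not exclude a heavier tail in a smaller region, or further out. We use an excess mass statistic, maximized over regions and thresholds together, and follow it as a function of a trial index. Each time the statistic falls by a fixed factor, the bound on the distance to the true index can be halved. The statistic also shows when the information has run out. Since it is always compared with its own previous value, the usual logarithmic price of scanning is avoided.

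Several lines of work are related. Without covariates, optimal rates go back to \cite{HW}. Adaptation to the second-order parameter is studied in \cite{CK14,CK15,BT}, and the censored Hill estimator in \cite{BGDF,EFG}. With covariates, \cite{WT} treats a parametric index and \cite{St} treats the index at a fixed point under censoring. The uniform rates of \cite{GGS} for uncensored data carry over to the maximum, but involve smoothness assumptions, tuning sequences and a logarithmic factor. More recently, \cite{BH} considers censored heteroscedastic extremes with a common index, and \cite{Ya} tests whether the index is constant.

The closest result in form is that of Cai, Chen and Zhu \cite{CCZ}. They obtain function-by-function optimal inference on the minimum and minimizer of a univariate convex function in Gaussian noise, following \cite{CLX}. We take the notion of optimality from these papers, and also the idea of flattening a function near its minimum to get a lower bound. Inference on an infimum through uniform bands is developed in \cite{CLR}. Excess mass statistics come from \cite{MS,Po}, and the use of local envelopes in ratio bounds from \cite{GK}. Our doubling condition plays a role similar to self-similarity in \cite{GN}. To our knowledge, the recursion, the confidence region and their optimality are new.

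Section \ref{sec:pre} introduces the model and the conditions. Section \ref{sec:main} states the upper and lower bounds, Section \ref{sec:app} derives explicit rates, and Section \ref{sec:conc} discusses limitations. Appendix \ref{app:dev} contains a uniform deviation bound, Appendix \ref{app:main} the proofs of the main results, and Appendix \ref{app:ver} the proofs for Section \ref{sec:app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and setting}

Let $X$ take values in a measurable space $\mathcal X$. The response $Y>0$ and the censoring variable $C\in(0,\infty]$ are independent given $X$. We observe $n$ independent copies of
\[
X,\qquad Z=\min\{Y,C\},\qquad \delta=1\{Y\le C\}.
\]
We put $T=\log Z$ and assume $\pr(T>0)>0$. Observations with $T\le0$ are not used. A probability statement about a random set means that the assertion holds on an event of the stated probability.

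\subsection{Extreme value theory}

We write the conditional tails in the normalized Karamata form
\[
\pr(Y>e^v\mid X=x)=\pr(Y>1\mid X=x)\exp\Big(-\int_0^v\lambda(x,w)\dd w\Big),\qquad v>0,
\]
where $\lambda$ is the conditional hazard of $\log Y$. Set
\[
\alpha(x)=1/\gamma_F(x),\qquad \alpha_*=\inf_x\alpha(x)=1/\gamma_F^U,\qquad g(x)=\alpha(x)-\alpha_*,\qquad B_h=\{g\le h\}.
\]
Thus $B=B_0$. Fix $\kappa\ge1$ and a known measurable \emph{offset} $A:(0,\infty)\to[0,\kappa]$ with $A(v)\to0$ as $v\to\infty$.

\begin{condition}[One-sided Karamata bound]\label{c1}
For all $x$ and $v$,
\[
1/\kappa\le\lambda(x,v)\le\kappa,\qquad \lambda(x,v)\ge\alpha(x)-A(v),\qquad \lim_{w\to\infty}\lambda(x,w)=\alpha(x).
\]
\end{condition}

For decreasing hazards one may take $A=0$. Define the excess hazard and its level sets by
\[
\psi(x,v)=\lambda(x,v)+A(v)-\alpha_*,\qquad \Omega_h=\{(x,v):\psi(x,v)\le h\}.
\]
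Note that $g(x)\le\psi(x,v)\le2\kappa$. The covariate law and the censoring enter through the \emph{exposure measure}
\[
\mu(S)=\E\int_0^\infty1\{(X,v)\in S,\ T>v\}\dd v,\qquad S\subset\mathcal X\times(0,\infty).
\]
The probability of an uncensored observation in $S$ is $\int_S\lambda\dd\mu$, which is within a factor $\kappa$ of $\mu(S)$.

\begin{definition}[Local accuracy]
Let $I(h)=nh^2\mu(\Omega_h)$ and $\eps_n=\eps_n(P)=\sup\{h\in(0,\kappa]:I(h)\le1\}$.
\end{definition}

Since $I(h)/h^2$ is nondecreasing, for $h\le\kappa$ and $L\ge1$ we have
\begin{equation}\label{eq:mono}
I(h)\le L^2\ \Longrightarrow\ h\le L\eps_n,\qquad\qquad h<\eps_n\ \Longrightarrow\ I(h)\le(h/\eps_n)^2 .
\end{equation}

Fix a countable class $\mathcal U$ of measurable subsets of $\mathcal X$, of Vapnik--Chervonenkis (VC) dimension at most $V\ge1$, and a constant $D\ge2$. A \emph{region} is a set $R=U\times(u,\infty)$, where the \emph{base} $U$ belongs to $\mathcal U$ and $u\ge0$ is rational. A region is \emph{$h$-good} if
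\[
R\subset\Omega_{h/2}\qquad\text{and}\qquad\mu(R)\ge\mu(\Omega_h)/D.
\]

\begin{condition}[Doubling]\label{c2}
For every $h>0$ there is an $h$-good region.
\end{condition}

In particular $\mu(\Omega_h)\le D\mu(\Omega_{h/2})$, which is dominated variation at zero. We write $\mathcal P(\kappa,D)$ for the class of models satisfying Conditions \ref{c1} and \ref{c2}. Section \ref{sec:app} gives examples.

Some bound on $D$ is necessary. Take $X$ uniform on $[0,1]$, $Y>1$, no censoring, $A=0$, and rational intervals as bases. Compare $\lambda\equiv2$ with the model in which $\lambda$ is lowered to $1$ for $x\le p$, where $p$ is small and rational. The second model satisfies Condition \ref{c2} with $D=1/p$, and the two samples are within $np$ in total variation. Hence an interval which is valid for all $D$ cannot shrink.

\section{Main results}\label{sec:main}

Throughout, $1-\eta$ is the confidence level, with $0<\eta<1/3$. We state the results for $\alpha_*$. Intersecting an interval for $\alpha_*$ with $[1/\kappa,\kappa]$ and taking reciprocals gives an interval for $\gamma_F^U$ which is at most $\kappa^2$ times as long.

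\subsection{The largest tail index}

For a region $R=U\times(u,\infty)$ and a real number $a$, let
\[
W_a(R)=\sum_{i=1}^n1\{X_i\in U,\ T_i>u\}\Big(\int_u^{T_i}\big(a-A(v)\big)\dd v-\delta_i\Big),\qquad M(a)=\max\Big\{0,\ \sup_RW_a(R)\Big\}.
\]
When $A=0$, the root of $a\mapsto W_a(R)$ is the reciprocal of the censored Hill estimator within $U$ at the threshold $e^u$. In general,
\begin{equation}\label{eq:mean}
\E W_a(R)=n\int_R(a-\alpha_*-\psi)\dd\mu .
\end{equation}
The function $M$ is finite and nondecreasing, and it vanishes for $a\le0$.

Put $h_j=2^{-j}\kappa$, $\rho=1/(64D^4)$ and $\Lambda=c_\kappa V^2D^{15}\eta^{-3}$, where $c_\kappa$ is a sufficiently large constant depending only on $\kappa$. Start from $a_0=\kappa$. At step $j=0,1,\dots$, compute $M_j=M(a_j+h_j)$. If $h_jM_j<\Lambda$, stop. Otherwise continue with
\begin{equation}\label{eq:rec}
a_{j+1}=\sup\{a:M(a)\le\rho M_j\}.
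\end{equation}
Since $0\le a_{j+1}\le a_j+h_j$, the values $M_j$ are bounded, so the recursion stops at some step $\hat\jmath$. Define
\[
\widehat{\mathcal I}=[a_{\hat\jmath}-h_{\hat\jmath},\ a_{\hat\jmath}],\qquad L=(8D\Lambda)^{1/2}.
\]

\begin{theorem}[Confidence interval]\label{t1}
For every $n$ and every $P\in\mathcal P(\kappa,D)$, with probability at least $1-\eta$,
\[
\alpha_*\in\widehat{\mathcal I}\qquad\text{and}\qquad|\widehat{\mathcal I}|\le L\,\eps_n(P).
\]
\end{theorem}

\subsection{The set of maximizers}

Let now $\mathcal X\subset\mathbb R^m$ be a compact convex set with nonempty interior. Fix an integer $J\ge1$ and let $\tau=1/(4mJ)$. A \emph{small copy} of a convex set $Q$ is a set $x+\tau(Q-x)$ with $x\in Q$. It is contained in $Q$.

\begin{condition}[Convex pieces]\label{c3}
There is a $K\ge1$ such that for every $h>0$ there are nonempty convex Borel sets $Q_{h,1},\dots,Q_{h,J}$ with
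\[
B_{h/K}\subset\bigcup_{i\le J}Q_{h,i}\subset B_h,
\]
and every small copy of each $Q_{h,i}$ contains the base of an $h$-good region.
\end{condition}

Call a base \emph{marked} if it belongs to a region $R$ with $W_{a_{\hat\jmath}+h_{\hat\jmath}}(R)>\rho M_{\hat\jmath}$. If $\hat\jmath=0$, let $\widehat B=\mathcal X$. Otherwise let $\widehat B$ be the union of all convex sets $Q\subset\mathcal X$ such that every small copy of $Q$ contains a marked base. This construction does not use $K$.

\begin{theorem}[Confidence region]\label{t2}
Assume Conditions \ref{c1}--\ref{c3}. Let $S_i$ be the closure of $Q_{h,i}$ at $h=4KL\eps_n$. For every $n$, with probability at least $1-\eta$, the conclusions of Theorem \ref{t1} hold and
\[
B\subset\widehat B\subset\bigcup_{i\le J}\big\{S_i+4mJ(S_i-S_i)\big\}.
\]
\end{theorem}

Thus $\widehat B$ lies within bounded dilations of convex pieces of $B_{4KL\eps_n}$. It adapts to their unknown orientations and to their widths in every direction.

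\subsection{Optimality at each model}

The alternatives below have the same covariate law and censoring mechanism as $P$.

\begin{theorem}[Local lower bounds]\label{t3}
Let $P\in\mathcal P(\kappa,D)$. There is a $c>0$, depending only on $\kappa$, $D$, $\eta$ and, in part (ii), on $K$, such that the following holds for every $n$ with $\eps=c\,\eps_n(P)$.
\begin{enumerate}
\item[(i)] There is a $P'\in\mathcal P(2\kappa,3D)$ with
\[
\alpha'=\max\{\alpha,\alpha_*+\eps\},\qquad -A\le\lambda'-\alpha'\le\lambda-\alpha,
\]
whose sample is within $\eta$ of that of $P$ in total variation. Any interval with coverage $1-\eta$ under both models has length at least $\eps$ with $P$-probability at least $1-3\eta$. Any estimator has error at least $\eps/2$ with probability at least $(1-\eta)/2$ under one of them.
\item[(ii)] If $P$ satisfies Condition \ref{c3}, there is a $P'$ satisfying Conditions \ref{c1}--\ref{c3} with constants $2\kappa$, $3D^{2+\lceil\log_2K\rceil}$, $2K^2$ and the same $J$, with the following property. Any random set which covers the maximizers with probability $1-\eta$ under $P'$ contains $B_\eps$ with $P$-probability at least $1-2\eta$.
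\end{enumerate}
\end{theorem}

When our procedures are run with the enlarged constants, they are valid under both $P$ and $P'$. The upper and lower bounds then differ only in the constants multiplying $\eps_n(P)$. The alternative in (i) preserves convexity of $\alpha$ and any two-sided bound $|\lambda-\alpha|\le A$, so these extra assumptions do not permit shorter intervals.

For point estimation, the constants need not be known.

\begin{corollary}[Estimation with unknown constants]\label{cor:all}
Fix $A$ and countable VC classes $\mathcal U_1\subset\mathcal U_2\subset\cdots$. There is an estimator $\hat\alpha$ such that $\hat\alpha-\alpha_*=O_\pr(\eps_n(P))$ for every $P$ satisfying Conditions \ref{c1} and \ref{c2} for some $\kappa$, $D$ and $\mathcal U_i$.
\end{corollary}

\section{Applications}\label{sec:app}

\subsection{Hall-type tails and explicit rates}

Assume Condition \ref{c1}. Suppose that there are $c_1,c_2,\beta,\omega>0$ and a survival function $\bar G$ such that, for all $x$ and $v$,
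\begin{gather}
\pr(Y>1\mid X=x)\ge c_1,\qquad A(v)\le c_2e^{-\beta v},\qquad c_1e^{-\beta v}\le\psi(x,v)-g(x)\le c_2e^{-\beta v},\label{H1}\\
\bar G(e^{v+1})\ge c_1\bar G(e^v)>0,\qquad\Big|\log\frac{\pr(C>e^v\mid X=x)}{\bar G(e^v)}\Big|\le c_2\big(1+v\,g(x)^\omega\big).\label{H2}
\end{gather}
The Hall-type bound $|\lambda-\alpha|\le A_0e^{-\beta v}$ gives the last two requirements of \eqref{H1} with $A(v)=2A_0e^{-\beta v}$. If $\lambda-\alpha$ is positive and of exact order $e^{-\beta v}$, then $A=0$ suffices.

Condition \eqref{H2} holds for covariate-free regularly varying censoring of any index. At a single nondegenerate peak, it also allows $\pr(C>y\mid X=x)\asymp y^{-b(x)}$ with any H\"older function $b\ge0$. The largest values of $Z$ then come from the minimizers of $\alpha+b$, which may be far from $B$.

Write $\pi(h)=\pr(X\in B_h)$. Given $D_0\ge1$, call $U\in\mathcal U$ \emph{$h$-large} if $U\subset B_{h/4}$ and $\pr(X\in U)\ge\pi(h)/D_0$.

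\begin{proposition}[Explicit rates]\label{p:rates}
Assume Condition \ref{c1}, \eqref{H1} and \eqref{H2}, and that an $h$-large set exists for every $h>0$.
\begin{enumerate}
\item[(i)] Every $h$-large set is the base of an $h$-good region for $D=cD_0$, where $c$ depends only on $\kappa,c_1,c_2,\omega$ and a lower bound on $\beta$. Moreover,
\[
\mu(\Omega_h)\asymp\pi(h)\,h^{\alpha_*/\beta}\,\bar G(h^{-1/\beta}),\qquad0<h\le1.
\]
\item[(ii)] Suppose $\pi(h)\asymp h^\nu$ as $h\to0$ and $\bar G(y)\asymp y^{-1/\gamma_G}$. With $1/\gamma_H=1/\gamma_F^U+1/\gamma_G$,
\begin{equation}\label{eq:rate}
\eps_n\asymp n^{-r},\qquad\frac1r=2+\nu+\frac1{\beta\gamma_H}.
\end{equation}
\item[(iii)] If $\pi(h)\asymp h^\nu$ with $\nu>0$, then as $t\to\infty$,
\[
\pr(Y>t)\asymp t^{-1/\gamma_F^U}(\log t)^{-\nu},\qquad\gamma_F^U-\E[\log(Y/t)\mid Y>t]\asymp1/\log t.
\]
\end{enumerate}
\end{proposition}

The conditional mean in (iii) is the centring of the extreme Kaplan--Meier version of the Hill estimator. Observable thresholds satisfy $\log t=O_\pr(\log n)$, so this centring is at least of order $1/\log n$ away from $\gamma_F^U$. The heterogeneity responsible for that bias only adds the term $\nu$ in \eqref{eq:rate}. For $\nu=0$ and no censoring, \eqref{eq:rate} is the rate of Hall and Welsh \cite{HW}.

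\begin{corollary}[Unknown second-order parameter]\label{cor:beta}
In the setting of Proposition \ref{p:rates}(ii), suppose $|\lambda-\alpha|\le A_0e^{-\beta v}$ with unknown $\beta\in[\beta_0,\beta_1]\subset(0,\infty)$. Given $\beta_0,\beta_1,A_0,\kappa,c_1,c_2,\omega,D_0$ and $\mathcal U$, there is an estimator with error $O_\pr\big((\log\log n/n)^r\big)$.
\end{corollary}

A loss of this form already occurs without covariates \cite{CK15,BT}.

\subsection{Peaks, ridges and convex index functions}

Let $X$ have a density on the convex body $\mathcal X\subset\mathbb R^m$ whose largest and smallest values have ratio at most $c_3$. Let $\mathcal U$ consist of the intersections of $\mathcal X$ with at most $5^m$ rational half-spaces.

\begin{proposition}[Verification]\label{p:geo}
Assume Condition \ref{c1}, \eqref{H1} and \eqref{H2}. In each of the following cases $h$-large sets exist, and Conditions \ref{c2} and \ref{c3} hold.
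\begin{enumerate}
\item[(a)] The set $B$ is a union of $J$ compact convex sets of a common dimension $d$, and $g(x)\asymp\operatorname{dist}(x,B)^p$ for some $p>0$. Then $\pi(h)\asymp h^{(m-d)/p}$.
\item[(b)] The function $\alpha$ is continuous and convex. Then one may take $J=1$, $K=4$, and $D_0$ depending only on $m$ and $c_3$. Moreover $\pi(h)\gtrsim h^m$.
\end{enumerate}
\end{proposition}

Case (a) includes every $C^2$ index function whose global maxima are interior and nondegenerate, with any number of local maxima. There $\nu=m/2$. Under \eqref{eq:rate}, the interval has length of order $n^{-r}$, and $\widehat B$ lies within a distance of order $n^{-r/2}$ from $B$. The two-peak Burr model simulated in \cite{BO} is of this kind. It has $m=1$, $\gamma_F^U\approx1.30$ and $\gamma_G=14$, and satisfies $|\lambda-\alpha|\le2e^{-\alpha_*v}$. Taking $\beta=\alpha_*$ gives $r\approx0.28$.

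Case (b) includes concave and log-concave $\gamma_F$, and in particular the log-linear model of \cite{WT}. The constants do not depend on the convex function. Hence one interval is valid and locally optimal for all of them, whether the maximum is a cone, a smooth peak, a ridge or a plateau, in the interior or on the boundary.

\section{Conclusion and outlook}\label{sec:conc}

Under Conditions \ref{c1} and \ref{c2}, the quantity $\eps_n(P)$ gives, up to constants, the accuracy with which the largest tail index can be inferred at each model. Under Condition \ref{c3}, the level sets of the index at that height give the accuracy for its location.

The constants are far too large for direct use, and maximizing over a rich class of regions may be expensive. A practical version would need calibration, which we have not attempted. Procedures which assume derivatives of high order, or a parametric form, may be faster, because they can exclude our alternatives. Finally, we estimate the set $B$ and not the weights which the limiting covariate law places on it. Optimal inference for those weights is not addressed here.

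\appendix

\section{A uniform deviation bound}\label{app:dev}

In this appendix, $c$ denotes a constant depending only on $\kappa$, which may change from line to line. We use two published results.

First, for any probability $\mathsf Q$ and $0<s\le1$, a class of VC dimension at most $V$ is covered by $(c/s)^{cV}$ balls of radius $s$ in the distance $\mathsf Q(\cdot\,\triangle\,\cdot)$ \cite[Theorem 2.6.4]{VW}. Covering the bases and the half-lines separately gives the same bound for any class of regions.

Second, let $\mathcal F$ be a countable class with square-integrable envelope $F$. Suppose that its $L_2(\mathsf Q)$ covering numbers at radius $s\|F\|_{\mathsf Q,2}$ are at most $(c/s)^{cV}$ for all finitely supported $\mathsf Q$. If $\sup_f\E f^2\le\sigma^2\le\|F\|_2^2$, then for i.i.d.\ observations $O_i$, by \cite[Corollary 5.1]{CCK},
\begin{equation}\label{eq:cck}
\E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\big(f(O_i)-\E f\big)\Big|\le c\sqrt{n\sigma^2VH}+cVH\,\big\|\max_{i\le n}F(O_i)\big\|_2,\qquad H=1+\log\frac{\|F\|_2}{\sigma}.
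\end{equation}

\begin{lemma}[Deviations relative to the excess hazard]\label{l:dev}
Let $P\in\mathcal P(\kappa,D)$, $0<h\le\kappa$ and $I(h)\ge1$. Then
\[
\E\sup_{R}\ \sup_{0\le a\le3\kappa}\ \frac{|W_a(R)-\E W_a(R)|}{nh\mu(\Omega_h)+n\int_R\psi\dd\mu}\le\frac{cVD}{\sqrt{I(h)}}.
\]
\end{lemma}

\begin{proof}
To one observation associate the three random measures
\[
\delta1\{(X,T)\in S\},\qquad\int_0^{T\vee0}1_S(X,v)\dd v,\qquad\int_0^{T\vee0}1_S(X,v)A(v)\dd v .
\]
Each summand of $W_a$ is a combination of these with bounded coefficients. It therefore suffices to treat any one of them, say $\xi$. Put $\mathbb G(S)=\sum_i(\xi_i(S)-\E\xi(S))$.

\emph{Moments.} Let $\bar H(v|x)=\pr(T>v\mid X=x)$. For $v'\ge v$ we have $\bar H(v'|x)\le\bar H(v|x)e^{-(v'-v)/\kappa}$. Write the $p$-th power of the second measure as $p!$ times an integral over $v_1<\dots<v_p$, and drop the requirement $(X,v_i)\in S$ for $i\ge2$. Its expectation is then at most $p!\kappa^{p-1}\mu(S)$. The first measure has all moments at most $\kappa\mu(S)$. So in all three cases
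\[
\E\xi(S)^p\le p!\,\kappa^{2p}\mu(S),\qquad p\ge1 .
\]
Consequently $\E\exp\{\max_i\xi_i(S)/(2\kappa^2)\}\le1+n\mu(S)$, and
\begin{equation}\label{eq:max}
\big\|\max_i\xi_i(S)\big\|_2\le c\log\big(2+n\mu(S)\big).
\end{equation}

\emph{Entropy.} For a fixed set $S$, the functions $f_R=\xi(R\cap S)$ have envelope $F=\xi(S)$, and
\[
|f_R-f_{R'}|^2\le F\,\xi\big((R\triangle R')\cap S\big).
\]
Hence $\|f_R-f_{R'}\|_{\mathsf Q,2}^2\le\|F\|_{\mathsf Q,2}^2\,\widetilde{\mathsf Q}(R\triangle R')$, where $\widetilde{\mathsf Q}$ is the probability proportional to $\int F\,\xi(\cdot\cap S)\dd\mathsf Q$. Thus \eqref{eq:cck} applies. The case $F=0$ is trivial.

\emph{Shells.} Write $\mu_h=\mu(\Omega_h)$, $I=I(h)$ and $\ell_*=\lceil\log_2(2\kappa/h)\rceil$. The sets
\[
S_0=\Omega_h,\qquad S_\ell=\Omega_{2^\ell h}\setminus\Omega_{2^{\ell-1}h}\quad(1\le\ell\le\ell_*)
\]
partition the space, and $\mu(S_\ell)\le D^\ell\mu_h$. For $k\ge0$, let $\mathcal R_k$ be the class of regions with $\int_R\psi\dd\mu\le2^kh\mu_h$. Such a region satisfies $\mu(R\cap S_\ell)\le2^{k+1-\ell}\mu_h$.

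Apply \eqref{eq:cck} on $S_\ell$ with
\[
\sigma^2=\min\big\{\|F\|_2^2,\ 2\kappa^42^{k+1-\ell}\mu_h\big\}.
\]
Since $\|F\|_2^2\le2\kappa^4D^\ell\mu_h$, we have $H\le c(1+\ell)\log(2D)$. Using \eqref{eq:max} and $n\mu_h=I/h^2$,
\begin{align*}
\E\sup_{R\in\mathcal R_k}|\mathbb G(R)|
&\le c\sum_{\ell\le\ell_*}\Big\{\frac1h\sqrt{2^{k-\ell}IV(1+\ell)\log(2D)}+V(1+\ell)\log(2D)\log\Big(2+\frac{D^\ell I}{h^2}\Big)\Big\}\\
&\le\frac ch\sqrt{2^kIV\log(2D)}+cV\ell_*^3\log^2(2D)(1+\log I)\\
&\le cVD\,2^{k/2}\sqrt I/h .
\end{align*}
The last step uses $\ell_*^3\le c/h$. On $\mathcal R_k\setminus\mathcal R_{k-1}$, with $\mathcal R_{-1}=\emptyset$, the denominator in the lemma is at least $2^{k-1}I/h$. Dividing and summing over $k$ completes the proof.
\end{proof}

\section{Proof of main results}\label{app:main}

\subsection{Proof of Theorem \ref{t1} (confidence interval)}

Let $\theta=\rho/(8D)$ and $I_*=\eta\Lambda/(12D^3)$. Let $j_*$ be the first $j$ with $I(h_j)<I_*$. By monotonicity and doubling,
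\begin{equation}\label{eq:geom}
4I(h_{j+1})\le I(h_j)\le4D\,I(h_{j+1}).
\end{equation}

Suppose first that $j_*=0$. Since $M_0\le2\kappa\sum_i(T_i\vee0)$,
\[
\E h_0M_0\le2\kappa^2n\mu(\Omega_{2\kappa})\le2DI(h_0)\le\eta\Lambda .
\]
So $\hat\jmath=0$ with probability at least $1-\eta$. Then $\widehat{\mathcal I}=[0,\kappa]$ contains $\alpha_*$. Also $I(\kappa)<I_*\le L^2$, so $\kappa\le L\eps_n$ by \eqref{eq:mono}.

Now let $j_*\ge1$ and write $q_j=nh_j\mu(\Omega_{h_j})$. Let $\mathcal G$ be the event that
\[
|W_a(R)-\E W_a(R)|\le\theta\Big(q_j+n\int_R\psi\dd\mu\Big)
\]
for all $j<j_*$, all regions $R$ and all $a\in[0,3\kappa]$. Lemma \ref{l:dev}, Markov's inequality and \eqref{eq:geom} give
\[
\pr(\mathcal G^c)\le\frac{cVD}\theta\sum_{j<j_*}I(h_j)^{-1/2}\le\frac{2cVD}{\theta\sqrt{I_*}}\le\eta,
\]
provided $c_\kappa$ is large enough. We work on $\mathcal G$.

Fix $j<j_*$ and abbreviate $h=h_j$, $q=q_j$. Since $\theta\le1/2$, it follows from \eqref{eq:mean} that for $0\le s\le2h$,
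\begin{align}
W_{\alpha_*+s}(R)&\le n\int_R(s-\psi/2)\dd\mu+\theta q&&\text{for all }R,\label{eq:up}\\
W_{\alpha_*+s}(R)&\ge ns\mu(R)/4-\theta q&&\text{if }R\subset\Omega_{s/2}.\label{eq:low}
\end{align}
The integral in \eqref{eq:up} is at most $s\mu(\Omega_{2s})$. In \eqref{eq:low} we may take an $s$-good region. Together with doubling, this gives
\begin{equation}\label{eq:four}
M(\alpha_*)\le\theta q,\quad M(\alpha_*+h/2)\ge\frac q{16D^2},\quad M(\alpha_*+h)\ge\frac q{8D},\quad M(\alpha_*+2h)\le3D^2q .
\end{equation}

We show by induction that
\begin{equation}\label{eq:inv}
\alpha_*\le a_j\le\alpha_*+h_j
\end{equation}
at every step $j<j_*$ that is reached. This is clear for $j=0$. If it holds at step $j$, then $a_j+h\in[\alpha_*+h,\alpha_*+2h]$, and \eqref{eq:four} yields
\begin{equation}\label{eq:Mj}
\frac q{8D}\le M_j\le3D^2q,\qquad\text{hence}\qquad\theta q\le\rho M_j<\frac q{16D^2}.
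\end{equation}
Therefore $M(\alpha_*)\le\rho M_j<M(\alpha_*+h/2)$. If the recursion continues, \eqref{eq:rec} gives \eqref{eq:inv} at step $j+1$.

If step $j=j_*-1$ is reached, then by \eqref{eq:Mj} and \eqref{eq:geom},
\[
h_jM_j\le3D^2I(h_j)<12D^3I_*\le\Lambda,
\]
so the recursion stops. Thus $\hat\jmath<j_*$, and \eqref{eq:inv} proves coverage. At the stopping step, \eqref{eq:Mj} gives $I(h_{\hat\jmath})\le8Dh_{\hat\jmath}M_{\hat\jmath}<L^2$. Hence $h_{\hat\jmath}\le L\eps_n$ by \eqref{eq:mono}. \qed

\subsection{Proof of Theorem \ref{t2} (confidence region)}

\begin{lemma}[Small copies]\label{l:copy}
Let $S_1,\dots,S_J\subset\mathbb R^m$ be compact and convex, and let $Q$ be nonempty, bounded and convex. If every small copy of $Q$ meets $\bigcup_iS_i$, then $Q\subset S_i+\tau^{-1}(S_i-S_i)$ for some $i$.
\end{lemma}

\begin{proof}
The claim is clear if $Q$ is a point. Otherwise, work in the affine hull of $Q$, and keep only those $i$ for which $S_i'=S_i\cap Q$ is nonempty.

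Suppose that for each such $i$ there is a direction $w_i$ in which the width of $S_i'$ is less than $\tau$ times the width of $Q$. For every $x\in Q$, some point $x+\tau(y-x)$ with $y\in Q$ lies in some $S_i'$. Hence $Q$ is covered by at most $J$ slabs, the $i$-th having at most $3\tau$ times the width of $Q$ in direction $w_i$.

Consider any section of $Q$ orthogonal to $w_i$, and join it to the two extreme points of $\bar Q$ in that direction. The resulting cones show that $\vol Q$ is at least the area of the section times the width of $Q$, divided by $m$. So each slab contains at most the fraction $3\tau m$ of the volume. This is impossible, since $3\tau mJ<1$.

Therefore, for some $i$, every width of $Q$ is at most $\tau^{-1}$ times that of $S_i'$. This gives $Q-Q\subset\tau^{-1}(S_i-S_i)$. As $Q$ meets $S_i$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Work on the event from the proof of Theorem \ref{t1}, and put $h=h_{\hat\jmath}\le L\eps_n$. By Condition \ref{c3}, the sets $S_i$ cover $B_{4h}$. If $\hat\jmath=0$, then $\widehat B=\mathcal X=B_{4h}$, and both inclusions hold. So assume $\hat\jmath\ge1$. We are then on $\mathcal G$, and we put $q=q_{\hat\jmath}$.

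For an $h$-good region $R$, relations \eqref{eq:inv}, \eqref{eq:low} and \eqref{eq:Mj} give
\[
W_{a_{\hat\jmath}+h}(R)\ge W_{\alpha_*+h}(R)\ge\frac q{8D}>\rho M_{\hat\jmath}.
\]
Its base is therefore marked. By Condition \ref{c3}, every $Q_{h,i}$ lies in $\widehat B$. Hence $B\subset\widehat B$.

Conversely, suppose $W_{a_{\hat\jmath}+h}(R)>\rho M_{\hat\jmath}$. Since $\rho M_{\hat\jmath}\ge\theta q$, \eqref{eq:up} gives $\int_R(2h-\psi/2)\dd\mu>0$. So $R$ meets $\Omega_{4h}$, and its base meets $B_{4h}$ because $\psi\ge g$. Thus every marked base meets $\bigcup_iS_i$. Lemma \ref{l:copy} now applies to each convex set in the union defining $\widehat B$.
\end{proof}

\subsection{Proof of Theorem \ref{t3} (local lower bounds)}

Primes denote quantities under $P'$. We change only the hazard, and keep the conditional law of $Y$ on $(0,1]$.

\begin{lemma}[Local perturbations]\label{l:pert}
Suppose $|\lambda'-\lambda|\le\zeta1_{\Omega_\zeta}$, where $\zeta\le1/(2\kappa)$ and $\zeta<\eps_n$. Then the two samples are within $\sqrt\kappa\,\zeta/\eps_n$ in total variation, and
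\[
|\mu'(S)-\mu(S)|\le2\kappa\zeta\,\mu(\Omega_\zeta)\qquad\text{for all }S.
\]
\end{lemma}

\begin{proof}
We have $1/(2\kappa)\le\lambda'\le2\kappa$. The Kullback--Leibler divergence between the samples is
\[
n\int\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\dd\mu\le n\int\frac{(\lambda-\lambda')^2}{\lambda'}\dd\mu\le2\kappa I(\zeta).
\]
Pinsker's inequality and \eqref{eq:mono} give the first claim.

For fixed $x$, the survival functions $\bar F$ and $\bar F'$ of $\log Y$ under the two models satisfy
\[
\bar F'(v)-\bar F(v)=\int_0^v\bar F(w)\,(\lambda-\lambda')(x,w)\exp\Big(-\int_w^v\lambda'(x,s)\dd s\Big)\dd w .
\]
Since the survival function of the censoring variable is nonincreasing,
\[
|\bar H'(v|x)-\bar H(v|x)|\le\int_0^v\bar H(w|x)\,|\lambda-\lambda'|(x,w)\,e^{-(v-w)/(2\kappa)}\dd w .
\]
Integrating over $v$ and $x$ proves the second claim.
\end{proof}

We use the following consequence. If $D_1\ge1$ and $\zeta\le1/(4\kappa D_1)$, then
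\begin{equation}\label{eq:transfer}
\mu(\Omega_h'\cup\Omega_\zeta)\le D_1\mu(R)\quad\Longrightarrow\quad\mu'(\Omega_h')\le3D_1\mu'(R).
\end{equation}
Indeed, $\mu$ and $\mu'$ then differ by at most $\mu(R)/2$ on every set. Below, $\zeta$ is a fixed multiple of $\eps=c\eps_n$. As $\eps_n\le\kappa$, a small $c$ ensures both this restriction and a total variation distance of at most $\eta$.

\emph{Part (i).} Let $\lambda'=\lambda+(\eps-\psi)_+$ and $\zeta=\eps$. Then $\lambda'$ tends to $\alpha'=\max\{\alpha,\alpha_*+\eps\}$, and
\[
\alpha'_*=\alpha_*+\eps,\qquad g'=(g-\eps)_+,\qquad\psi'=(\psi-\eps)_+ .
\]
Thus $0\le\psi'-g'\le\psi-g$. This gives Condition \ref{c1} and the stated bounds on $\lambda'-\alpha'$.

Moreover $\Omega_h'=\Omega_{h+\eps}$. An $(h+\eps)$-good region for $P$ lies in $\Omega'_{h/2}$, and \eqref{eq:transfer} applies with $D_1=D$. Hence $P'\in\mathcal P(2\kappa,3D)$.

By the total variation bound, an interval valid under both models contains both $\alpha_*$ and $\alpha_*+\eps$ with $P$-probability at least $1-3\eta$. For an estimator, the events of being at distance less than $\eps/2$ from each of these two values are disjoint. So the two error probabilities sum to at least $1-\eta$.

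\emph{Part (ii).} Let $Q^*=\bigcup_iQ_{2K\eps,i}$, so that $B_{2\eps}\subset Q^*\subset B_{2K\eps}$. Put $\zeta=3K\eps$ and
\[
\Gamma=\Omega_\zeta\cap\big(Q^*\times(0,\infty)\big).
\]
Define $\lambda'=\alpha_*+\eps-A$ on $\Gamma$, and $\lambda'=\lambda$ elsewhere. On $\Gamma$ we have $|\lambda'-\lambda|=|\eps-\psi|\le\zeta$.

For $x\in Q^*$, $\psi(x,v)$ tends to $g(x)<\zeta$, so $(x,v)\in\Gamma$ for all large $v$. Hence $\alpha'=\alpha_*+\eps$ on $Q^*$ and $\alpha'=\alpha$ elsewhere. Off $Q^*$ we have $g'=g-\eps>\max\{\eps,g/2\}$, so $B'=Q^*$. On $\Gamma$ we have $\psi'=0$. Off $\Gamma$ we have $\psi>2\eps$ and $\psi'=\psi-\eps$. Thus $\psi'\ge g'$, which gives Condition \ref{c1}, and
\[
\Omega_h\subset\Omega'_h\subset\Omega_{\max\{2h,\zeta\}}.
\]
We check Condition \ref{c3} with $K'=2K^2$, distinguishing two ranges of $h$.

If $h\ge2K^2\eps$, keep the sets $Q_{h,i}$ and their regions. These sets lie in $B_h\subset B'_h$. They cover $B'_{h/K'}$, since $B'_{h/K'}\subset Q^*\cup B_{h/K}=B_{h/K}$. Their regions lie in $\Omega'_{h/2}$ and satisfy
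\[
\mu(\Omega'_h\cup\Omega_\zeta)\le\mu(\Omega_{2h})\le D^2\mu(R).
\]

If $h<2K^2\eps$, use the sets $Q_{2K\eps,i}$ and their regions. Their union is $Q^*=B'_{h/K'}$. Their regions lie in $\Gamma\subset\Omega'_{h/2}$ and satisfy
\[
\mu(\Omega'_h\cup\Omega_\zeta)\le\mu(\Omega_{4K^2\eps})\le D^{2+\lceil\log_2K\rceil}\mu(R).
\]

By \eqref{eq:transfer}, $P'$ satisfies Conditions \ref{c2} and \ref{c3} with the stated constants. A set which contains $B'\supset B_\eps$ with $P'$-probability $1-\eta$ does so with $P$-probability at least $1-2\eta$. \qed

\subsection{Proof of Corollary \ref{cor:all} (unknown constants)}

For integers $i\ge\max\{2,\sup A\}$, let $\widehat{\mathcal I}_i$ be the interval built with $\mathcal U_i$, $\kappa=D=i$ and $\eta=2^{-i}$. Let $\hat\alpha$ be the smallest point of the first nonempty set among $\bigcap_{l\ge i}\widehat{\mathcal I}_l$, and let $\hat\alpha=0$ if all are empty.

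Fix $P$, and take $i$ so large that $P$ satisfies the conditions from index $i$ on. With probability at least $1-2^{1-i}$, the conclusions of Theorem \ref{t1} hold for all $l\ge i$. In that case $\hat\alpha$ and $\alpha_*$ both lie in $\widehat{\mathcal I}_i$. Its length is at most $L_i\eps_n$, with $L_i$ independent of $n$. For large $n$, $\eps_n$ does not depend on the choice of $\kappa$. Since $i$ can be taken arbitrarily large, the claim follows. \qed

\section{Verification of the assumptions in the applications}\label{app:ver}

\subsection{Proof of Proposition \ref{p:rates} (explicit rates)}

By \eqref{H1}, $|\lambda-\alpha|\le c_2e^{-\beta v}$. Hence, uniformly in $x$ and $v$,
\begin{equation}\label{eq:par}
\pr(Y>e^v\mid X=x)\asymp e^{-\alpha(x)v}.
\end{equation}
Put $u_h=\beta^{-1}\log_+(1/h)$ and $w_h=e^{-\alpha_*u_h}\bar G(e^{u_h})$. Again by \eqref{H1}, there is a constant $c_0$ such that
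\[
\Omega_h\subset B_h\times[(u_h-c_0)_+,\infty),\qquad B_{h/4}\times(u_h+c_0,\infty)\subset\Omega_{h/2}.
\]
Let $x\in B_h$ and $u\ge0$ with $|u-u_h|\le c_0+1$. Then $g(x)(u+1)$ and $g(x)^\omega(u+1)$ are bounded. Also
\[
\bar H(u+1|x)\le\int_u^\infty\bar H(v|x)\dd v\le\kappa\bar H(u|x).
\]
By \eqref{eq:par} and \eqref{H2}, both bounds are of order $w_h$. Therefore $\mu(\Omega_h)\lesssim\pi(h)w_h$.

If $U$ is $h$-large and $u\in[u_h+c_0,u_h+c_0+1]$ is rational, the region $U\times(u,\infty)$ lies in $\Omega_{h/2}$. Its exposure is at least a constant times $\pi(h)w_h/D_0$. This proves (i). Part (ii) follows by solving $I(h)\asymp1$.

For (iii), splitting the range of $g(X)$ into dyadic multiples of $1/v$ gives
\[
\E e^{-vg(X)}\asymp v^{-\nu},\qquad\E\, g(X)e^{-vg(X)}\asymp v^{-\nu-1}.
\]
For the second lower bound, use $\pi(b/v)-\pi(1/v)\ge\pi(1/v)$, which holds for a large fixed $b$ because $\nu>0$. With \eqref{eq:par}, the first relation gives the order of $\pr(Y>t)$.

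The marginal hazard of $\log Y$ is $\bar\lambda(v)=\E[\lambda(X,v)\mid Y>e^v]$. The two relations show that $\bar\lambda(v)-\alpha_*\asymp1/v$ for large $v$. Consequently
\[
\frac1{\alpha_*}-\E[\log Y-v\mid Y>e^v]=\int_0^\infty e^{-\alpha_*s}\Big(1-e^{-\int_v^{v+s}(\bar\lambda-\alpha_*)}\Big)\dd s\asymp\frac1v .
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:beta} (unknown second-order parameter)}

Take the grid $b_i=\beta_0+i/\log n$ in $[\beta_0,\beta_1]$, with offsets $A_i(v)=2A_0e^{-b_iv}$. For all $b_i\le\beta$, Proposition \ref{p:rates} shows that Conditions \ref{c1} and \ref{c2} hold with common known constants, after enlarging $\kappa$ if necessary.

Split the sample into $N=\lceil16\log\log n\rceil$ blocks of size $\lfloor n/N\rfloor$. For each $i$, compute the interval on each block with $\eta=1/4$. Let $\mathcal J_i$ be the set of points lying in more than half of these intervals.

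By Hoeffding's inequality, the conclusions of Theorem \ref{t1} hold on more than half of the blocks, except with probability $e^{-N/8}\le\log^{-2}n$. The grid has $O(\log n)$ points, so with probability tending to one this happens for all $b_i\le\beta$. For these $i$, the set $\mathcal J_i$ contains $\alpha_*$. Each of its points also shares a short interval with $\alpha_*$, since two majorities intersect.

Choose the smallest point of the last nonempty set among $\bigcap_{l\le i}\mathcal J_l$. On the above event, it belongs to $\mathcal J_i$ for the largest $b_i\le\beta$. Its error is therefore $O((N/n)^{r(b_i)})$, where $r(\cdot)$ is the exponent in \eqref{eq:rate}. As $r(b_i)=r(\beta)+O(1/\log n)$, the result follows. \qed

\subsection{Proof of Proposition \ref{p:geo} (verification)}

The class $\mathcal U$ is VC, since it consists of intersections of boundedly many half-spaces. We first recall, with its standard proof, that any convex set $S\subset\mathcal X$ of positive volume contains some $U\in\mathcal U$ with
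\begin{equation}\label{eq:poly}
\vol U\ge\tfrac12\,4^{-m}\vol S .
\end{equation}
The function $z\mapsto\vol(S\cap(z-S))$ is supported on $2S$ and has integral $(\vol S)^2$. So $\bar S$ contains a centrally symmetric convex body $S_0$ of volume at least $2^{-m}\vol S$. Place its centre at the origin. The polar body of $S_0$ has a $1/2$-net $\mathcal N$, in its own norm, with at most $5^m$ points. The polytope
\[
\Big\{x:\max_{w\in\mathcal N}\langle w,x\rangle\le1/2\Big\}
\]
lies between $S_0/2$ and $S_0$. Shrinking it slightly and making its coefficients rational gives \eqref{eq:poly}.

It now suffices to find convex sets satisfying
\begin{equation}\label{eq:pieces}
B_{h/K}\subset\bigcup_iQ_{h,i}\subset B_{h/4},\qquad\vol Q_{h,i}\ge c_4\vol B_h .
\end{equation}
Indeed, by \eqref{eq:poly}, every small copy of $Q_{h,i}$ then contains an $h$-large set with $D_0=2c_3(4/\tau)^m/c_4$. By Proposition \ref{p:rates}(i), that set is the base of an $h$-good region.

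\emph{Case (a).} Write $B=\bigcup_iB^{(i)}$, and suppose that $b_1\operatorname{dist}(\cdot,B)^p\le g\le b_2\operatorname{dist}(\cdot,B)^p$. Take $K=4b_2/b_1$ and
\[
Q_{h,i}=\big\{x\in\mathcal X:\operatorname{dist}(x,B^{(i)})\le(h/(4b_2))^{1/p}\big\}.
\]
The inclusions in \eqref{eq:pieces} follow. The $s$-neighbourhood of $B^{(i)}$ in $\mathcal X$ has volume of order $\min\{s,1\}^{m-d}$. For the lower bound, note that it contains $(1-t)B^{(i)}+t\mathcal X$ with $t=\min\{s/\operatorname{diam}\mathcal X,1/2\}$. This gives the volume bound in \eqref{eq:pieces} and the order of $\pi(h)$.

\emph{Case (b).} Choose $x_*\in B$. By convexity, $x_*+t(B_h-x_*)\subset B_{th}$ for $0<t\le1$. Hence \eqref{eq:pieces} holds with $Q_{h,1}=B_{h/4}$, $K=4$ and $c_4=4^{-m}$. Since $B_\kappa=\mathcal X$, the same inclusion gives $\pi(h)\ge(h/\kappa)^m/c_3$ for $h\le\kappa$. \qed

\end{document}
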